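# Incoherence and Pure Individuals in Mixed Membership sub-Gaussian Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mixed membership sub-Gaussian model allows every noise entry to have its own unknown distribution. Its known guarantee depends on the incoherence $\mu$ of the signal, but not on the number $m$ of pure individuals per component. We ask whether incoherence limits every estimator, and what additional pure individuals are worth. The two questions have a single answer. For a fixed number of well-separated components, with $n$ individuals, $p$ features and noise level $\eta$, the minimax error for the centres is of order

$$
\eta\,\frac{\log^2(n/m)}{\big(\log(n/m)+\min\{p/\mu,\ \log n\}\big)^{3/2}}+\eta\sqrt{\frac pn}.
$$

Thus the centres cannot be estimated consistently from a bounded number of informative features, even if a fixed proportion of the sample is pure. With $\log n$ informative features, arbitrary unknown noise costs no more than known Gaussian noise. We also find the minimax Hamming error for the memberships, and we cover weak separation. The rates are attained by an algorithm that extends diagonal deletion from the Gram matrix to Chebyshev polynomials.

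## 1 Introduction

Mixed membership models describe each observation as a blend of a few latent profiles. The noiseless observations lie in a simplex, and the central task is to locate its vertices. This is hard because a point near a vertex may be a pure individual pushed inwards by noise, or a mixed individual pushed outwards.

Qing (2026) introduced the mixed membership sub-Gaussian model (MMSG) and a spectral estimator, SPG, which applies successive projection to the eigenvectors of the off-diagonal Gram matrix. Its guarantee involves an incoherence parameter $\mu$. One might expect $\mu$ to be a by-product of the proof, since under spherical Gaussian noise the problem is invariant under rotations of the features. The guarantee uses one pure individual per component, and Experiment 4 of that paper finds no benefit from having more.

Several related problems have been studied. Bhattacharyya and Kannan (2020) obtained a vertex error proportional to $\sqrt{n/m}$ under a spectral norm condition on the noise. For spherical Gaussian noise and $m\asymp n$, Jin et al. (2024) reduced the factor $\sqrt{\log n}$ of successive projection to a slowly diverging one, such as $\sqrt{\log\log n}$. Brunel et al. (2021) estimated convex supports under known Gaussian noise. Closest to our work, Carpentier et al. (2021) showed that the smallest of $n$ unit-variance Gaussian means, if attained $m\le n/2$ times, has minimax rate $\log^2(n/m)/\log^{3/2}n$. Gassiat et al. (2022) and Capitao-Miniconi et al. (2023) allowed an unknown noise law, provided that it is common to all individuals. Tian et al. (2017) learned a population of success probabilities from a few Bernoulli trials per individual.

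These results do not determine the limits of MMSG, where the noise law may change with the individual and hence with its membership. This paper makes three contributions.

- We find minimax rates for the centres and the memberships as functions of $m$ and $\mu$. To our knowledge, these are the first lower bounds showing that incoherence is an intrinsic parameter of this model.
- We give an estimator that attains the rates without knowing $m$ or the noise laws.
- We determine when the Hamming error can vanish, and how many pure individuals remove all logarithmic factors from it.

Section 2 defines the parameter class, Section 3 describes the estimator, Section 4 states the rates and Section 5 concludes. All proofs are in the appendices.

**Notations.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\sigma_k$ for the $k$-th largest singular value. For a set $J$ of features, a subscript $J$ restricts a vector or matrix to the rows in $J$. The Chebyshev polynomial of degree $q$ is $T_q$. The constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on the numbers $K,\kappa_0,\beta_0$ below and on the confidence level.

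## 2 Model Specification

We observe

$$
X=[x_1,\dots,x_n]=\Theta\Pi^\top+E\in\mathbb R^{p\times n}.
$$

The columns $\theta_1,\dots,\theta_K$ of $\Theta$ are the centres, the rows $\pi_i$ of $\Pi$ are probability vectors, and $E=[\epsilon_1,\dots,\epsilon_n]$. Individual $i$ is pure if $\pi_i$ is a standard basis vector. Let the columns of $V$ be an orthonormal basis of the column space of $\Theta$. Fix $K\ge2$, $\kappa_0\ge3$ and $\beta_0\in(0,1/4]$.

**Definition 1.** For $\Delta,\eta>0$ and integers $1\le m\le n/(4K)$ and $1\le r\le p/K$, the class $\mathcal M$ consists of the models satisfying the following conditions.

- **(M1)** The entries of $E$ are independent and centred, with $\psi_2$-norm at most $\eta$.
- **(M2)** $\Delta\le\min_{k\ne k'}\|\theta_k-\theta_{k'}\|\le2\Delta$, $\ \sigma_1(\Theta)\le\kappa_0\sigma_K(\Theta)$, and $\sigma_K^2(\Pi)\ge\beta_0n/K$.
- **(M3)** Every component has at least $m$ pure individuals.
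- **(M4)** Every row of $V$ has squared norm at most $4/r$.

In the notation of Qing (2026), (M4) reads $\mu_2\le4p/(Kr)$, and $\mu\asymp\mu_2$ under (M2). So $r$, of order $p/\mu$, is the effective number of informative features.

We use the Hamming error from Qing's experiments and the relative error of the centres:

$$
\mathcal L_\Pi=\min_{\mathcal P}\frac1n\sum_{i=1}^n\|\hat\pi_i-\mathcal P\pi_i\|_1,
\qquad
\mathcal L_\Theta=\frac1\Delta\min_{\mathcal P}\max_k\|(\hat\Theta-\Theta\mathcal P)e_k\|,
$$

where $\mathcal P$ ranges over permutation matrices. The minimax error $\mathcal R_\Pi$ is the infimum of all $t$ for which some estimator, possibly randomised, has $\mathbb P(\mathcal L_\Pi\le t)\ge0.9$ throughout $\mathcal M$. We define $\mathcal R_\Theta$ in the same way.

The rates are expressed through

$$
\tau=\frac\eta\Delta+\frac{\eta^2}{\Delta^2}\sqrt{\frac pn},
\qquad \ell=\log\frac nm,
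\qquad q_n=\frac{\log n}{\log(e+\tau^2\log n)},
\qquad q_*=\min\{r,q_n\},
$$

and

$$
\rho(q)=\min\big\{1,\tau\sqrt{q+\ell}\big\}\Big(\frac{\ell}{q+\ell}\Big)^2,
\qquad \rho_*=\rho(q_*).
$$

Here $\tau$ is the effective noise level familiar from high-dimensional clustering (Ndaoud, 2022). The number $q_*$ counts the moments of the memberships that can be learned. It is limited by the features through $r$ and by the sample through $q_n$.

## 3 Estimation Procedure

Deleting the diagonal of a Gram matrix works because a product of independent variables has a mean that does not depend on the noise laws. The same is true of products of any length. If the features can be split into $q$ blocks that each measure an individual without bias, then every polynomial of degree $q$ in its membership has an unbiased estimator.

Consider first an idealised one-dimensional problem. Each $i$ in a set $I\subset[n]$ has a position $s_i\in[-1,1]$, and the maximum $h=\max_i s_i$ is attained at least $m/2$ times. For some $\tau_1\in(0,1]$ we observe independent variables $y_{ib}$, for $i\in I$ and $0\le b\le q$, with

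$$
\|y_{i0}-s_i\|_{\psi_2}\le\tau_1,\qquad
|\mathbb Ey_{ib}-s_i|\le\tau_1n^{-1/3},\qquad
\operatorname{Var}(y_{ib})\le q\tau_1^2\quad(b\ge1).
\tag{1}
$$

Let $y_{(j)}$ be the $j$-th largest of the $y_{i0}$, and put

$$
\tilde h=\max_j\big\{y_{(j)}-2\tau_1\sqrt{\log(en/j)}\big\}.
$$

For $q\ge1$, let $L=4\min\{1,\tau_1\sqrt q\}$ and $f(u)=T_q(1+u/L)$. Define $F(u_1,\dots,u_q)$ by replacing each power $u^j$ in $f$ with the average of all products of $j$ distinct arguments. This is the unique symmetric multi-affine function with $F(u,\dots,u)=f(u)$, known as the polar form of $f$ (Ramshaw, 1989). Set

$$
S(t)=\sum_{i\in I}\mathbf 1\{y_{i0}\ge t-L\}\,F(y_{i1}-t,\dots,y_{iq}-t).
$$

Let $\hat h$ be the largest among $-1$, $\tilde h$, and the points $t\in(L/q^2)\mathbb Z\cap[-2,2]$ with $S(t)>3n$. If $q=0$, only the first two are used.

**Lemma 1.** *Suppose that (1) holds, $n\ge C$, and $(9\max\{1,\tau_1\sqrt q\})^q\le n^{1/8}$. With probability at least $1-n^{-1/2}$,*

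$$
0\le h-\hat h\le C\min\big\{1,\tau_1\sqrt{q+\ell}\big\}\Big(\frac{\ell}{q+\ell}\Big)^2 .
$$

Locating an endpoint by inverting Chebyshev tests is due to Carpentier et al. (2021), who debias with the Gaussian Laplace transform. We debias with products, as Tian et al. (2017) do for Bernoulli trials, and discard distant individuals using an independent measurement.

In MMSG the blocks see different unknown linear images of $\pi_i$. We bring them to common coordinates by using another group of features as an instrument, in the manner of multi-view moment methods (Anandkumar et al., 2012). We then estimate the simplex through its support function, as in Brunel et al. (2021). The constants $\varepsilon_0,c_0,C_0$ and the finite set $\mathcal N\subset\mathbb R^K$ below are fixed in Appendix A.2.

**Algorithm 1.** Input: $X,K,r,\Delta,\eta$. Work in units where $\Delta=1$.

1. Place each individual independently in $I_1$, $I_2$ or $I_3$, with probabilities $\varepsilon_0$, $\varepsilon_0$ and $1-2\varepsilon_0$.
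2. Let $X_1$ consist of the columns in $I_1$. Let $\hat U$ hold the top $K$ eigenvectors of $X_1^\top X_1$ with its diagonal deleted. Put $W=X_1\hat U/\sqrt n$ and $z_{iJ}=W_J^\top x_{iJ}$.
3. Let $q=\lfloor c_0q_*\rfloor$. Assign the features independently and uniformly to $4q$ blocks. Let $J_1,J_2,J_3$ be the unions of the first $q$, the next $q$ and the last $2q$ blocks. If $q=0$, set $J_1=J_2=J_3=[p]$ and skip Step 4.
4. Write $\Sigma(J,J')=\sum_{i\in I_2}z_{iJ}z_{iJ'}^\top$. For each block $B$ of $J_3$, put $M_B=\Sigma(J_1,J_2)\Sigma(B,J_2)^{-1}$. Among the blocks where this is defined, keep the $q$ blocks $B_1,\dots,B_q$ with the smallest $\|M_B\|\,\|W_B\|_F$.
5. For each $v\in\mathcal N$, compute $\hat h(v)$ with $I=I_3$ and $\tau_1=C_0\tau$, from $y_{i0}=v^\top z_{iJ_1}$ and $y_{ib}=v^\top M_{B_b}z_{iB_b}$.
6. Choose $\hat A\in\mathbb R^{K\times K}$ to minimise $\max_{v\in\mathcal N}|\max_kv^\top\hat Ae_k-\hat h(v)|$.
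7. For $i\notin I_1$, let $\hat\pi_i$ be the Euclidean projection of $\hat A^{-1}z_{iJ_1}$ onto the probability simplex. For $i\in I_1$, use a second run with $I_1$ and $I_2$ exchanged, relabelled to agree best with the first run on $I_3$.
8. Using the first run, let row $j$ of $\hat\Theta$ be $\big(\sum_{i\in I_2}X_{ji}z_{iJ'}^\top\big)\Sigma(J_1,J')^{-1}\hat A$. Here $J'=J_3$ if $j\in J_2$, and $J'=J_2$ otherwise. Project each column onto the ball of radius $2\kappa_0$.

If a step is undefined, return $\hat\Theta=0$ and uniform memberships.

One evaluation of $F$ takes $O(q^2)$ operations through elementary symmetric polynomials. Step 6 reduces to a bounded number of linear programs, one for each assignment of the vectors $v$ to maximising columns. For fixed $K$, the total cost is polynomial in $n$, $p$ and $1/\tau$.

## 4 Theoretical Guarantees

**Theorem 1.** *Let $n\ge C$.*

*(a) If $\Delta\ge C\eta$, then*

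$$
\mathcal R_\Theta\asymp\min\Big\{1,\ \rho_*+\frac\eta\Delta\sqrt{\frac pn}\Big\}.
$$

*(b) We always have $\mathcal R_\Pi\lesssim\min\{1,\tau+\rho_*\}$. If $r\ge q_n$ or $p\le n\max\{1,\Delta^2/\eta^2\}$, then*

$$
\mathcal R_\Pi\asymp\min\{1,\ \tau+\rho_*\}.
$$

*Algorithm 1 attains the upper bounds, and does so with any fixed confidence $1-\varepsilon$ in place of $0.9$. If $r\ge q_n$, the lower bounds hold even when the noise is known to be i.i.d. $N(0,\eta^2/4)$.*

The side condition in (b) holds whenever $p\le n$. It also holds in the setting of Qing's Corollary 1, where $r\asymp p\gg\log^2n$. The rates simplify when the centres are well separated.

**Corollary 1.** *Let $n\ge C$ and $\Delta^2\ge\eta^2\max\{\log n,p/n\}$. Put*

$$
\varrho=\frac{\ell^2}{(\ell+\min\{r,\log n\})^{3/2}} .
$$

*Then $\Delta\,\mathcal R_\Theta\asymp\eta\big(\varrho+\sqrt{p/n}\big)$ and $\mathcal R_\Pi\asymp(\eta/\Delta)(1+\varrho)$.*

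The parameters act as follows.

- **Incoherence.** With a fixed pure proportion, $\varrho\asymp\min\{r,\log n\}^{-3/2}$. For fixed $p$ and $\eta$, the absolute error of the centres therefore stays bounded away from zero, however large $n$ and $\Delta$ become. This is compatible with Qing's identifiability result, which concerns the unobserved matrix $\mathbb EX$.
- **Unknown noise.** Once $r\ge\log n$, further incoherence brings no gain. The $np$ unknown noise laws then cost only a constant factor compared with known Gaussian noise. If also $m\asymp n$ and $p=o(n)$, the absolute error of the centres is $o(\eta)$, whereas the bound of Jin et al. (2024) diverges relative to $\eta$.
- **Pure individuals.** With one pure individual per component, the Hamming error is of order $\eta\sqrt{\log n}/\Delta$. It falls to the best possible order $\eta/\Delta$ exactly when $\log(n/m)\lesssim\min\{r,\log n\}^{3/4}$. The Hamming bound implied by Qing's row-wise guarantee keeps the factor $\sqrt{\log\max\{n,p\}}$ for every $m$.

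**Corollary 2.** *Along any sequence with $n\to\infty$ that satisfies the side condition of Theorem 1(b), $\mathcal R_\Pi\to0$ if and only if*

$$
\tau\to0\qquad\text{and}\qquad\min\{\tau^2\ell,\ \ell/q_*\}\to0 .
$$

So incoherence also changes the separation needed for consistency. For example, let $p\le n$ and $m\asymp n/\log n$. If $r\gg\log\log n$, the condition is just $\Delta/\eta\to\infty$. If $r=O(\log\log n)$, it is $\Delta/\eta\gg\sqrt{\log\log n}$.

## 5 Conclusion

In MMSG, the effective number of features bounds the number of moments of the memberships that the data can reveal. That number determines how much the pure individuals help. Diagonal deletion, carried to this degree, is rate optimal.

Some questions remain open. We have not proved a matching Hamming lower bound when $r<q_n$ and $p>n\max\{1,\Delta^2/\eta^2\}$. We have kept $K$ fixed, and the estimator takes $r$, $\Delta$ and $\eta$ as inputs. Its constants are not optimised, and we report no numerical experiments.

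## Appendix A. Technical Proofs

By scaling we take $\Delta=1$, so that $\tau=\eta+\eta^2\sqrt{p/n}$. By (M2), $\sigma_1(\Theta)\ge1/\sqrt2$ and $\sigma_K(\Theta)\le\sqrt2$. Hence all singular values of $\Theta$ are of order one, and $\|\theta_k\|\le2\kappa_0$. By (M4), every row satisfies $\|\Theta_j\|^2\lesssim1/r$. Note also that $2\le\ell\le\log n$.

### A.1 Proof of Lemma 1

*Order statistics.* Let $t_j=2\tau_1\sqrt{\log(en/j)}$. The probability that, for some $j$, at least $j$ of the errors $|y_{i0}-s_i|$ exceed $t_j$ is at most

$$
\sum_{j\le n}\binom nj\big(2(j/en)^4\big)^j\le\sum_{j\le n}(j/en)^{2j}\le\frac1n .
$$

Outside this event, $\tilde h\le h$. Take $m'=\lceil m/2\rceil$ maximisers and $j=\lceil m'/2\rceil$. At least $m'-j+1\ge j$ of them have $y_{i0}\ge h-t_j$. Hence $\tilde h\ge h-2t_j\ge h-C\tau_1\sqrt\ell$. Since $\hat h\ge-1$, we get

$$
h-\hat h\lesssim\min\{1,\tau_1\sqrt\ell\}.
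\tag{2}
$$

This settles the case $q=0$.

*Moments of $S(t)$.* Let $q\ge1$ and $\gamma=\max\{1,\tau_1\sqrt q\}=4\tau_1\sqrt q/L$. Note that $L\ge4\tau_1$. The roots $\xi_1,\dots,\xi_q$ of $f$ lie in $[-2L,0]$. By uniqueness of the polar form,

$$
F(u_1,\dots,u_q)=\frac1{2\,q!}\sum_{\omega}\prod_{b=1}^q\frac{2(u_b-\xi_{\omega(b)})}{L},
\tag{3}
$$

where the sum is over permutations of $[q]$.

Fix a grid point $t\ge h-L$. Put $d_i=s_i-t\le L$, $\ w_i=\mathbb P(y_{i0}\ge t-L)$ and $F_i=F(y_{i1}-t,\dots,y_{iq}-t)$. By (1), $\|y_{ib}-s_i\|_{L^2}\le2\tau_1\sqrt q$. Independence and (3) give

$$
\|F_i\|_{L^2}\le(4+\gamma+2|d_i|/L)^q .
$$

Call $i$ near if $d_i\ge-2L$. For a near index, $\mathbb EF_i^2\le(9\gamma)^{2q}\le n^{1/4}$. Since $F$ is multi-affine, $\mathbb EF_i$ is its value at the means. Changing one factor of (3) at a time gives

$$
|\mathbb EF_i-f(d_i)|\le q\,9^{q-1}\cdot2\tau_1n^{-1/3}/L\le1 .
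$$

Since $|d_i|\le3$, an index can fail to be near only if $L<4$, and then $\gamma=1$. For such an index let $z=|d_i|/L>2$. Then $w_i\le2e^{-d_i^2/(4\tau_1^2)}=2e^{-4qz^2}$. Using $5+2z\le e^{z^2}$, we obtain

$$
w_i\,\mathbb EF_i^2\le2e^{-4qz^2}(5+2z)^{2q}\le2e^{-2z^2}\le1 .
$$

The indicator in $S(t)$ is independent of $F_i$. So $\mathbb ES(t)$ is within $n$ of $\sum_{i\text{ near}}w_if(d_i)$.

There are at most $3q^2+1$ grid points in $[h-L,h+2L]$, and each has $\operatorname{Var}S(t)\le n^{5/4}$. For larger $t$ no index is near, and $\operatorname{Var}S(t)\le2ne^{-2(t-h)^2/L^2}$. These last bounds sum to $O(nq^2)$ over the grid. By Chebyshev's inequality, with probability $1-O(q^2n^{-3/4})$,

$$
\Big|S(t)-\sum_{i\text{ near}}w_if(d_i)\Big|\le2n\qquad\text{for all grid points }t\ge h-L.
\tag{4}
$$

Since $q\le\log n$, the total failure probability is at most $n^{-1/2}$.

*Conclusion.* We have $|f|\le1$ on $[-2L,0]$. So (4) gives $S(t)\le3n$ for $t\ge h$, and therefore $\hat h\le h$.

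Let $\lambda=\log(49n/m)\asymp\ell$. If $q<3\lambda$, the claim follows from (2). Otherwise let $\delta=L\lambda^2/q^2\le L/9$. There is a grid point $t\in[h-2\delta,h-\delta]$. At this point every maximiser has $w_i\ge1/2$. Since $\cosh x\le1+x^2$ on $[0,1]$, every maximiser also has

$$
f(d_i)\ge T_q(1+\lambda^2/q^2)\ge\cosh\lambda\ge\frac{49n}{2m}.
$$

As $f\ge-1$ on $[-2L,\infty)$, (4) gives $S(t)\ge49n/8-3n>3n$. Hence $h-\hat h\le2\delta$, which is the claim. ∎

### A.2 Proof of Theorem 1: upper bounds

Both losses of Algorithm 1 are bounded by a constant. Moreover, under the hypothesis of (a), either $\eta\sqrt{p/n}>1$ or $\tau\le2\eta$ is small. We may therefore assume that $\tau+\rho_*$ is below a small constant. We use a bounded number of events, each of whose failure probabilities can be made an arbitrarily small fraction of $\varepsilon$ by the choice of constants.

*Step 1: splitting.* Fix $m$ pure individuals of each component. By Markov's inequality, $I_3$ contains at least half of each such set with probability at least $1-4K\varepsilon_0$. Take $\varepsilon_0=\varepsilon/(100K)$. For each $a\in\{1,2,3\}$, the matrix $\sum_{i\in I_a}\pi_i\pi_i^\top$ has mean at least $\varepsilon_0\Pi^\top\Pi$ and total entrywise variance at most $n$. So we may assume that its eigenvalues are of order $n$. We condition on the split.

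*Step 2: compression.* Write $X_1=P_1+E_1$ with $P_1=\Theta\Pi_1^\top$. Let $G$ be $X_1^\top X_1$ with its diagonal deleted. Deleting a diagonal at most doubles the spectral norm, and $\mathbb EE_1^\top E_1$ is diagonal. Lemma 2 with $B=\Theta^\top$ and $B=I_p$ gives

$$
\|G-P_1^\top P_1\|\lesssim1+n\eta+\eta^2(n+\sqrt{np})\lesssim1+n\tau .
$$

The $K$ nonzero eigenvalues of $P_1^\top P_1$ are of order $n$. By the Davis–Kahan theorem, $\hat U$ makes a small angle with the column space of $\Pi_1$. Thus the singular values of $\hat U^\top\Pi_1$ are of order $\sqrt n$. Now

$$
W^\top\Theta=n^{-1/2}\hat U^\top\Pi_1\Theta^\top\Theta+n^{-1/2}\hat U^\top E_1^\top\Theta,
$$

and the last term has norm $O(\eta)$. Let $Q=\operatorname{diag}(\|\Theta_j\|)$, so that $\|Q\|^2\lesssim1/r$ and $\|Q\|_F\lesssim1$. We have $\|W\|_F^2\le K\|X_1\|^2/n$ and $\|QW\|_F^2\le K\|QX_1\|^2/n$. Applying Lemma 2 also to $B=Q$, we obtain

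$$
\sigma_1(W^\top\Theta)\asymp\sigma_K(W^\top\Theta)\asymp1,\qquad
\eta\|W\|_F\lesssim\tau,\qquad
\|QW\|_F^2\lesssim\frac1r+\frac1n .
\tag{5}
$$

We condition on $X_1$.

*Step 3: blocks.* Put $A_J=W_J^\top\Theta_J$. Suppose that $J$ contains each feature independently with probability $\phi\ge1/(4q)$. Then

$$
\mathbb E\|A_J/\phi-W^\top\Theta\|_F^2\le\|QW\|_F^2/\phi\lesssim c_0,
\qquad \mathbb E\|W_J\|_F^2=\phi\|W\|_F^2 .
$$

Call $J$ good if $\|A_J/\phi-W^\top\Theta\|\le\sigma_K(W^\top\Theta)/2$ and $\eta\|W_J\|_F\le C\tau\sqrt\phi$. For small $c_0$ and large $C$, this has probability as close to one as we wish. By Markov's inequality we may assume that $J_1,J_2,J_3$ are good, and that at least $q$ of the $2q$ blocks of $J_3$ are good. If $q=0$, the set $[p]$ is good by (5).

We condition on the blocks and put $A=A_{J_1}$. Its singular values are of order one.

*Step 4: calibration.* For $J'\in\{J_2,J_3\}$, let $H_{J'}=\sum_{i\in I_2}\pi_iz_{iJ'}^\top$. Its mean is $\big(\sum_{i\in I_2}\pi_i\pi_i^\top\big)A_{J'}^\top$ and its total variance is $O(n\tau^2)$. So we may assume that $\|H_{J'}^{-1}\|\lesssim1/n$. For any feature set $J$ and fixed matrix $\Gamma$,

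$$
\sum_{i\in I_2}\Gamma x_{iJ}z_{iJ'}^\top=(\Gamma\Theta_J+D)H_{J'},
\qquad
D=\Big(\sum_{i\in I_2}\Gamma\epsilon_{iJ}z_{iJ'}^\top\Big)H_{J'}^{-1}.
\tag{6}
$$

If $J$ and $J'$ are disjoint, the terms of the last sum are independent and centred. The sum then has second moment $O(n\eta^2\|\Gamma\|_F^2)$. Hence, outside an event of probability $O(t^{-2})$,

$$
\|D\|\le t\,\eta\|\Gamma\|_F/\sqrt n .
\tag{7}
$$

Let $q\ge1$. Apply (6) and (7) with $J'=J_2$, $\Gamma=W_J^\top$ and $t=n^{1/10}$, for $J=J_1$ and for every block of $J_3$. With probability $1-O(qn^{-1/5})$, all the resulting errors satisfy $\|D_J\|\le n^{-2/5}\eta\|W_J\|_F$. By (6),

$$
M_B=(A+D_{J_1})(A_B+D_B)^{-1},
\qquad\text{so}\qquad
M_BA_B-A=D_{J_1}-M_BD_B .
$$

A good block has $\sigma_K(A_B+D_B)\gtrsim1/q$, and therefore $\eta\|M_B\|\,\|W_B\|_F\lesssim\tau\sqrt q$. Since at least $q$ blocks are good, every retained block satisfies this last bound. For retained blocks it follows that

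$$
\|M_BA_B-A\|\lesssim\tau\sqrt q\,n^{-2/5}\le\tau n^{-1/3}.
$$

*Step 5: vertices.* Take $\mathcal N$ from Lemma 3, rescaled by a constant so that $|v^\top Ae_k|\le1$ for all $v$ and $k$. Condition on the data in $I_2$.

For fixed $v$, the variables $y_{ib}$ with $i\in I_3$ involve disjoint sets of noise entries. By (5) and Step 4, they satisfy (1) with $s_i=v^\top A\pi_i$ and $\tau_1=C_0\tau\le1$, where $C_0$ does not depend on $c_0$. The maximum of the $s_i$ is $\max_kv^\top Ae_k$, and at least $m/2$ individuals attain it. After decreasing $c_0$,

$$
q\log\big(9\max\{1,\tau_1\sqrt q\}\big)\le Cc_0\,q_n\log(e+\tau^2\log n)\le\tfrac18\log n .
$$

Also $q+\ell\asymp q_*+\ell$. Lemma 1 gives an error $O(\rho_*)$ for every $v\in\mathcal N$. After relabelling, Lemma 3 gives

$$
\|\hat A-A\|\lesssim\rho_*,\qquad\|\hat A^{-1}\|\lesssim1 .
$$

*Step 6: memberships.* Projection onto the simplex is a contraction. So for $i\notin I_1$,

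$$
\|\hat\pi_i-\pi_i\|_1\lesssim\rho_*+\|W_{J_1}^\top\epsilon_{iJ_1}\| .
$$

Given $X_1$ and the blocks, the last term has mean $O(\tau)$. By Markov's inequality, the average error is $O(\tau+\rho_*)$. The same holds for the second run.

By Step 1, $\sum_{i\in I_3}|\pi_{ik}-\pi_{ik'}|\ge\sum_{i\in I_3}(\pi_{ik}-\pi_{ik'})^2\gtrsim n$ for $k\ne k'$. A wrong relabelling therefore costs a constant in average $\ell_1$ distance on $I_3$, and the two runs are aligned correctly. This proves the upper bound in (b).

*Step 7: centres.* Let $(J,J')$ be $(J_2,J_3)$ or $(J_2^c,J_2)$. By (6), before the final projection,

$$
\hat\Theta_J=(\Theta_J+D)(A+D')^{-1}\hat A .
$$

Here $D$ corresponds to $\Gamma=I$ on $J$, and $D'$ to $\Gamma=W_{J_1}^\top$ on $J_1$.

If $q\ge1$, then (7) with constant $t$ gives $\|D\|\lesssim\eta\sqrt{p/n}$ and $\|D'\|\lesssim\tau/\sqrt n\lesssim\eta\sqrt{p/n}$.

If $q=0$, we bound the sums in (6) by products of matrix norms. Lemma 2 and Markov's inequality give $\|D\|\lesssim\eta+\eta\sqrt{p/n}$ and $\|D'\|\lesssim\tau$. In this case $q_*\lesssim1$, so $\eta\le\tau\lesssim\rho_*$.

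In both cases $D'$ is small, and

$$
\|\hat\Theta_J-\Theta_J\|\lesssim\|\hat A-A\|+\|D'\|+\|D\|\lesssim\rho_*+\eta\sqrt{p/n}.
$$

The final projection does not increase the error of any column. ∎

### A.3 Proof of Theorem 1: lower bounds

*A family of models.* Let $u_1,\dots,u_K$ have disjoint supports of size $b$, where $r\le b\le p/K$, and nonzero entries $\pm b^{-1/2}$. For $0\le\delta\le1/5$ put

$$
\Theta(\delta)=[\,u_1-\delta u_2,\ \ u_1+u_2,\ \ u_3,\dots,u_K\,].
$$

Its condition number is at most $2.7$, its minimum distance is $1+\delta$, and it satisfies (M4).

Let $N=\lfloor n/(K+1)\rfloor$, so that $N\ge n/(2K)\ge2m$. We take $N$ *free* individuals, with means $u_1+s_iu_2$ and positions $s_i\in[-\delta,1]$. The others are *fixed*: at least $N$ of them sit at each column of $\Theta(0)$.

Under $\Theta(\delta)$, the fixed individuals at $u_1$ have membership $(e_1+\delta e_2)/(1+\delta)$, and the other fixed individuals are pure. Hence $\sigma_K^2(\Pi)\ge N(1-\sqrt2/6)^2\ge n/(4K)$.

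Between two members of this family, a nontrivial relabelling costs a constant in either loss. So, up to a constant factor, distances between members can be computed without relabelling.

*Reduction to testing.* Given $q\ge1$ and $H\le1/5$, take $\alpha,\delta,\nu_0,\nu_1$ from Lemma 4. Since $\alpha\asymp\ell$,

$$
\delta\asymp H\Big(\frac\ell{q+\ell}\Big)^2 .
\tag{8}
$$

Under hypothesis 0, use $\Theta(0)$ and draw the positions independently from $\nu_0$. Under hypothesis 1, use $\Theta(\delta)$ and $\nu_1$.

Condition (M3) always holds under hypothesis 0. Under hypothesis 1 it holds when at least $m$ positions equal $-\delta$. This has probability at least $1/2$, because a binomial variable with integer mean $m$ has median $m$.

Any parameter of one hypothesis is at distance at least $c\delta$ from any parameter of the other, in both losses. For $\mathcal L_\Pi$, this comes from the fixed individuals at $u_1$. Suppose that the two data distributions are within total variation distance $1/4$. Every test then has total error probability at least $3/4$, of which at most $1/2$ comes from parameters outside $\mathcal M$. So every estimator has loss at least $c\delta/2$ with probability at least $1/8$ somewhere in $\mathcal M$. Thus $\mathcal R_\Theta,\mathcal R_\Pi\gtrsim\delta$.

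*(i) Few informative features.* Take $b=q=r$ and $H=c\min\{1,\eta\sqrt{r+\ell}\}$. For a free individual at position $s$, and $j$ in the support of $u_2$, let the observation be

$$
x_j=u_{2j}(H-\delta-HB_j),\qquad B_j\ \text{i.i.d. Bernoulli}(w),\qquad w=\frac{H-\delta-s}{H}.
$$

Its mean is $su_{2j}$, as required. All other noise entries are $N(0,\eta^2/4)$, which has $\psi_2$-norm below $\eta$.

If $s=-\delta$, then $w=1$ and $x_j$ is noiseless. Otherwise $w\le\cosh^{-2}(\alpha/2r)$, and

$$
\|B_j-w\|_{\psi_2}\lesssim\|B_j\|_{\psi_2}=\{\log(1+1/w)\}^{-1/2}\lesssim(1+\ell/r)^{-1/2}.
$$

The noise in $x_j$ therefore has $\psi_2$-norm $O(H/\sqrt{r+\ell})$, and (M1) holds for small $c$.

The probability of each pattern of the $r$ variables $B_j$ is a polynomial of degree $r$ in $s$. So the two hypotheses give exactly the same data distribution. If $\eta\sqrt{p/n}\le1$, then $\tau\le2\eta$, and (8) gives $\mathcal R_\Theta,\mathcal R_\Pi\gtrsim\rho(r)$.

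*A Gaussian comparison.* From now on all noise is i.i.d. $N(0,\eta^2/4)$ and $b=\lfloor p/K\rfloor$. In (ii) and (iii), the nonzero entries of $u_2$ have independent uniform signs.

Fix a free individual $i$ and the positions of all other individuals. Given their data, let $u,u'$ be independent draws from the posterior of $u_2$, and put $R=4u^\top u'/\eta^2$. Averaging also over those data, we claim that

$$
\mathbb Ee^{tR}\le\exp\Big(\frac{C|t|}{\tau^2}+\frac{Ct^2}{n\tau^2}\Big)\qquad(t\in\mathbb R).
\tag{9}
$$

If $\eta\sqrt{p/n}\le1$, this follows from $|R|\le4/\eta^2\le16/\tau^2$. Otherwise $1/(b\eta^4)\lesssim1/(n\tau^2)$. Each sign is observed through an independent Gaussian channel with signal-to-noise ratio $g\le4n/(b\eta^2)$. The variables $b\,u_ju_j'$ are then independent signs with mean

$$
\mathbb E\tanh(g+\sqrt gZ)\in[0,g],\qquad Z\sim N(0,1).
$$

Thus $0\le\mathbb ER\lesssim\tau^{-2}$, and Hoeffding's lemma gives (9).

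Given the other individuals, consider the densities of $x_i$ at positions $s$ and $s'$, relative to $N(u_1,\eta^2I/4)$. Their inner product in $L^2$ is the conditional expectation of $e^{ss'R}$. By the Cauchy–Schwarz inequality, changing the law of $s_i$ from $\nu$ to $\nu'$ changes the data distribution by a total variation distance $d$ with

$$
4d^2\le\sum_{j\ge1}\frac{\mathbb ER^j}{j!}\Big(\int s^j\,\mathrm d(\nu-\nu')\Big)^2 .
\tag{10}
$$

*(ii) Limited sample size.* Let $\tau\le1$. Take $q=\lceil6q_n\rceil$ and $H=c\min\{1,\tau\sqrt q\}$. The first $q$ moments of $\nu_0$ and $\nu_1$ agree, and both laws are supported in $[-H,H]$. Using (10), and (9) with $t=\pm\tau^2q$, we get for small $c$

$$
d^2\le\sum_{j>q}\frac{H^{2j}\,\mathbb E|R|^j}{j!}
\le\Big(\frac{H^2}{\tau^2q}\Big)^q\,\mathbb Ee^{\tau^2q|R|}
\le2(e+\tau^2q)^{-q}.
$$

Put $y=\tau^2\log n$. Then

$$
e+\tau^2q\ge\frac{e+y}{\log(e+y)}\ge\sqrt{e+y},
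$$

so $d^2\le2n^{-3}$. Changing the $N$ free individuals one at a time, the two hypotheses are within total variation distance $\sqrt{2/n}\le1/4$.

Finally, $\tau^2q_n=y/\log(e+y)\gtrsim\min\{1,\tau^2\ell\}$. Hence $H\asymp\min\{1,\tau\sqrt{q_n+\ell}\}$, and (8) gives $\mathcal R_\Theta,\mathcal R_\Pi\gtrsim\rho(q_n)$.

*(iii) Individual noise.* We use Assouad's lemma (Tsybakov, 2009, Theorem 2.12). If laws indexed by $\{0,1\}^M$ are within total variation distance $1/2$ of their neighbours, then every estimator misses at least $M/4$ coordinates on average under the uniform prior. It therefore misses at least $M/8$ with probability at least $1/7$.

Use $\Theta(0)$ and positions in $\{0,H\}^N$, with $H=c\min\{1,\tau\}$. By (9) and (10), neighbours satisfy $4d^2\le\mathbb Ee^{H^2R}-1\le1$. Rounding an estimator to the nearest member of the family gives $\mathcal R_\Pi\gtrsim\min\{1,\tau\}$.

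*(iv) Dimension.* Use $\Theta(0)$ with all positions zero. Replace the nonzero entries of $u_2$ by $(1+a\omega_j)/\sqrt b$, where $\omega\in\{0,1\}^b$ and $a=c\min\{1,\eta\sqrt{p/n}\}$. For $c\le0.1$, these models lie in $\mathcal M$.

Neighbours have Kullback–Leibler divergence at most $2na^2/(b\eta^2)$, which is at most $1/2$ for small $c$. Pinsker's inequality and Assouad's lemma give $\mathcal R_\Theta\gtrsim\min\{1,\eta\sqrt{p/n}\}$.

*Combining the bounds.* For (a), bound (iv) suffices if $\eta\sqrt{p/n}>1$. Otherwise $\tau\le2\eta\le1$, and (i), (ii) and (iv) apply.

For (b), bound (iii) suffices if $\tau\ge1$. Otherwise we combine (iii) with (ii) when $r\ge q_n$, and with (i) when $r<q_n$. In the last case $\eta<1$, so the side condition gives $\eta\sqrt{p/n}\le1$.

Non-Gaussian noise appears only in (i), which is not needed when $r\ge q_n$. ∎

### A.4 Proofs of Corollaries 1 and 2

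Under the hypothesis of Corollary 1, $\eta\le\tau\le2\eta$ and $\tau^2\log n\le4$. Hence $q_n\asymp\log n$ and $\tau\sqrt{q_*+\ell}\lesssim1$. It follows that $\rho_*\asymp\eta\varrho\lesssim1$, and Theorem 1 gives both rates.

For Corollary 2, put $x=\ell/(q_*+\ell)$. Then $\rho_*=\min\{x^2,\ \tau\sqrt\ell\,x^{3/2}\}$. This tends to zero exactly when $\min\{x,\tau\sqrt\ell\}$ does. ∎

## Appendix B. Technical Lemmas

**Lemma 2.** *Let $E_1$ consist of a fixed set of columns of $E$, and let $B$ be a fixed matrix with $p$ columns. With probability at least $1-2e^{-n}$,*

$$
\|E_1^\top B^\top BE_1-\mathbb EE_1^\top B^\top BE_1\|\lesssim\eta^2\big(\sqrt n\,\|B\|\,\|B\|_F+n\|B\|^2\big),
$$

*and $\|BE_1\|\lesssim\eta(\|B\|_F+\sqrt n\,\|B\|)$.*

*Proof.* For a unit vector $x$, the coordinates of $\xi=E_1x$ are independent and centred, with $\psi_2$-norm $O(\eta)$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that

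$$
|\xi^\top M\xi-\mathbb E\xi^\top M\xi|\le C\eta^2(\sqrt t\,\|M\|_F+t\|M\|)
$$

with probability at least $1-2e^{-t}$. Take $M=B^\top B$ and $t=4n$. A union bound over a $1/4$-net of size at most $9^n$ proves the first claim. The second follows because $\mathbb EE_1^\top B^\top BE_1$ is diagonal, with entries at most $\eta^2\|B\|_F^2$. ∎

**Lemma 3.** *For every $\bar\kappa\ge1$ there are a finite set $\mathcal N$ of unit vectors in $\mathbb R^K$ and constants $c,C>0$ with the following property. Let $A,A'\in\mathbb R^{K\times K}$, where $A$ has condition number at most $\bar\kappa$. Suppose that*

$$
\big|\max_kv^\top Ae_k-\max_kv^\top A'e_k\big|\le\delta\le c\,\sigma_K(A)\qquad\text{for all }v\in\mathcal N .
$$

*Then $\|A'-A\mathcal P\|\le C\delta$ for some permutation matrix $\mathcal P$.*

*Proof.* Choose $\mathcal N$ so that any $K$ of its points are linearly independent, and every unit vector has at least $K^2$ points of $\mathcal N$ within distance $1/(2\bar\kappa)$.

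Fix $k$ and let $v_0=A^{-\top}e_k/\|A^{-\top}e_k\|$. For $k'\ne k$,

$$
v_0^\top A(e_k-e_{k'})\ge\sigma_K(A),\qquad\|A(e_k-e_{k'})\|\le\sqrt2\,\sigma_1(A).
$$

So column $k$ of $A$ is the maximiser at $K^2$ points of $\mathcal N$ near $v_0$. At $K$ or more of these points, a single column $a'$ of $A'$ is the maximiser for $A'$. Thus $|v^\top(a'-Ae_k)|\le\delta$ for $K$ linearly independent $v\in\mathcal N$, and $\|a'-Ae_k\|\le C\delta$.

The columns of $A$ are at least $\sqrt2\,\sigma_K(A)$ apart. For small $c$, different values of $k$ therefore give different columns $a'$. ∎

The last lemma is an explicit instance of the moment matching method (Lepski et al., 1999; Carpentier et al., 2021).

**Lemma 4.** *Let $N\ge2m$, $q\ge1$ and $H>0$. Put $\alpha=\operatorname{arccosh}(2N/m-1)$ and $\delta=H\tanh^2(\alpha/2q)$. There are probability measures $\nu_0$ on $[0,H-\delta]$ and $\nu_1$ on $[0,H-\delta]\cup\{-\delta\}$ whose first $q$ moments agree, with $\nu_1(\{-\delta\})=m/N$.*

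*Proof.* Let $L_0,\dots,L_q$ be the Lagrange polynomials for the nodes $x_j=\cos(j\pi/q)$, and let $x_*=\cosh(\alpha/q)$. The signed measure with mass $1$ at $x_*$ and mass $-L_j(x_*)$ at each $x_j$ annihilates all polynomials of degree at most $q$.

The sign of $L_j(x_*)$ is $(-1)^j=T_q(x_j)$. Hence

$$
\sum_j|L_j(x_*)|=T_q(x_*)=\frac{2N}m-1 .
$$

The positive and negative parts of the signed measure therefore each have mass $N/m$. Normalise them to obtain $\nu_1$ and $\nu_0$ respectively, and apply the map $x\mapsto(H-\delta)(1-x)/2$. This map sends $[-1,1]$ onto $[0,H-\delta]$ and $x_*$ to $-\delta$. ∎
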